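# An Elementary Proof of the Rank Condition for the Identification of Linear Hybrid Systems in ARX Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Vidal, Soatto and Sastry on identifying a switched ARX system of known orders from noise-free data. Given enough samples in general position, the number of discrete states is the first degree at which the embedded data matrix loses rank, and the parameters follow from the roots of one univariate polynomial. Our proof exchanges one row of the matrix and counts roots along the output coordinate. It needs neither the Nullstellensatz nor unique factorization. By general position we mean that the rank cannot be raised by moving one sample within the union of the model hyperplanes, a condition that is also necessary. We then show that samples chosen generically and independently on their hyperplanes satisfy the rank condition if and only if every $k$ modes together supply as many samples as a system with $k$ modes would need.

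## 1 Introduction

A linear hybrid system switches among finitely many linear models. When the models are in ARX form, each one confines the input/output data to a hyperplane, and a record of the whole system lies on a union of hyperplanes.

This paper concerns the recovery of those hyperplanes from exact data, when neither their number nor the switching times are known. Vidal, Soatto and Sastry [12] obtain the number from a rank condition (their Theorem 1) and the parameters by factoring a polynomial (their Theorem 2). They state the rank condition without proof, for data in "general position", a term they leave undefined.

The rank condition comes from generalized principal component analysis [10], and the argument in [8] derives it from Hilbert's Nullstellensatz. The shortest argument we know is folklore. A polynomial vanishing on a hyperplane is divisible by its linear form (see [1] for a recent use), and by unique factorization a polynomial divisible by several such forms is divisible by their product. One must then pass from the hyperplanes to a finite sample. In [7] this passage is the definition of general position, and the existence of such samples, for subspaces of any dimension, is deduced from a sampling theorem of [4] and a regularity bound. For the parameters, [11] replaces the recursion of [12] by evaluating a gradient, and [3] also finds linear factors by restricting to lines. Persistence of excitation is studied in [9].

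We use the fact that every hyperplane is a graph over the regressors. Fixing the regressors leaves a polynomial in one variable, and counting its roots replaces both divisibility steps. A row exchange handles the finite sample. Section 3.2 proves both theorems of [12] in this way, using the gradient formula of [11] for the second. Section 3.3 determines how many generic samples each mode must supply. The two counts in [12], one per mode and one in total, are the extreme cases of the answer, and Section 5 shows that the intermediate cases cannot be dropped. Section 4 treats several inputs and outputs.

Root counting and row exchange are standard devices. The induction in Section 3.3 removes one hyperplane at a time, as in Radon's interpolation recipe [6] and the residual arguments of [2, Lemmas 2.2 and 2.4], and its counting condition is of Rado's type [5]. We do not know an earlier statement of that result. None of our proofs relies on a cited theorem.

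## 2 Problem statement

Consider the system

$$y_t=\sum_{j=1}^{n}a_j(\lambda_t)\,y_{t-j}+\sum_{j=1}^{n_u}c_j(\lambda_t)\,u_{t-j},\qquad \lambda_t\in\{1,\dots,N\},\tag{1}$$

where the orders $n,n_u$ are known and the sequence of discrete states, or *modes*, $\lambda_t$ is arbitrary. Put $K=n+n_u+1\ge2$. Collect the regressors in

$$v_t=(u_{t-n_u},\dots,u_{t-1},y_{t-n},\dots,y_{t-1})\in\mathbb R^{K-1},$$

and the coefficients of mode $i$ in $b_i\in\mathbb R^{K-1}$, so that $y_t=b_{\lambda_t}^Tv_t$. As in [12], the $N$ models are distinct.

Set $x_t=(v_t,-y_t)$ and $\ell_i=(b_i,1)$. Write a point of $\mathbb R^K$ as $z=(v,w)$, with $w=z_K$. Then $x_t\in H_{\lambda_t}$, where

$$H_i=\{z:\ell_i^Tz=0\}=\{(v,w):w=-b_i^Tv\}.$$

We denote the union of the $H_i$ by $\mathcal A$ and number the samples from $1$ to $T$.

**Problem 1** *From $x_1,\dots,x_T$, find $N$ and the set $\{\ell_1,\dots,\ell_N\}$.*

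## 3 Identification of SISO systems in ARX form

### 3.1 The decoupling polynomial and general position

A *form* is a homogeneous polynomial. The decoupling polynomial of [12] is the form

$$p(v,w)=\prod_{i=1}^N\ell_i^Tz=\prod_{i=1}^N(w+b_i^Tv).\tag{2}$$

It is monic in $w$ and vanishes on $\mathcal A$.

Let $\nu_i(z)$ be the vector of the $M_i=\binom{i+K-1}{i}$ monomials of degree $i$, and let $L_i$ be the $T\times M_i$ matrix with rows $\nu_i(x_t)^T$. We identify forms with their coefficient vectors, so $\ker L_i$ is the space of forms of degree $i$ that vanish at all samples. Since $p\in\ker L_N$, any data on $\mathcal A$ satisfy

$$\operatorname{rank}L_N\le M_N-1,\quad\text{with equality if and only if }\ker L_N=\mathbb Rp.\tag{3}$$

**Definition 1** *The data are in general position on $\mathcal A$ if replacing one sample by another point of $\mathcal A$ never raises the rank of $L_N$.*

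**Remark 1** The definition in [7, Definition 5 and Proposition 6] requires every form in $\ker L_N$ to vanish on $\mathcal A$. This implies Definition 1, because $\nu_N(z)^T$ then lies in the row space of $L_N$ for every $z\in\mathcal A$. By (3), the conclusion $\operatorname{rank}L_N=M_N-1$ also implies Definition 1. So Definition 1 excludes no data for which the rank condition holds.

### 3.2 Identification of the number of models and their parameters

Call $v$ *separating* if the $N$ numbers $w_i=-b_i^Tv$ are distinct. This fails only on the finitely many hyperplanes $(b_i-b_k)^Tv=0$, so separating vectors are dense.

**Lemma 1 (Root count)** *A form $f$ of degree $N$ that vanishes on $\mathcal A$ is a scalar multiple of $p$.*

*Proof.* Let $c$ be the coefficient of $w^N$ in $f$. For separating $v$, the polynomial $w\mapsto(f-cp)(v,w)$ has degree less than $N$ and has the $N$ roots $w_i$, so it is zero. By continuity, $f=cp$. ∎

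**Lemma 2 (Row exchange)** *If row $t$ of $L_N$ is a combination of the other rows, and replacing $x_t$ by $z$ does not raise the rank, then every $f\in\ker L_N$ vanishes at $z$.*

*Proof.* The other rows span the row space, so $\nu_N(z)^T$ must lie in it. ∎

**Theorem 1 (Number of discrete states)** *If $T\ge M_N-1$ and the data are in general position on $\mathcal A$, then*

$$\operatorname{rank}L_i\ \begin{cases}>M_i-1,&i<N,\\=M_i-1,&i=N,\\<M_i-1,&i>N.\end{cases}\tag{4}$$

*In particular,*

$$\boxed{N=\min\{i:\operatorname{rank}L_i=M_i-1\}.}$$

*Proof.* If the rows of $L_N$ are independent, its rank is $T\ge M_N-1$. Otherwise, Lemma 2 shows that every $f\in\ker L_N$ vanishes on $\mathcal A$, and Lemma 1 gives $f\in\mathbb Rp$. In both cases (3) yields $\operatorname{rank}L_N=M_N-1$ and $\ker L_N=\mathbb Rp$.

If $i<N$ and $f\in\ker L_i$, then $z_1^{N-i}f$ lies in $\mathbb Rp$ and has no $w^N$ term, so $f=0$. If $i>N$, then $\ker L_i$ contains the independent forms $z_1^{i-N}p$ and $w^{i-N}p$. ∎

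The statement in [12] also assumes $K-1$ samples on each hyperplane. The proof does not need this assumption.

We now know $p$: it is the element of $\ker L_N$ whose $w^N$ coefficient is $1$. To factor it, we restrict it to a single line of the kind used in Lemma 1.

**Choosing the line.** Let $v(s)=(s^{K-2},\dots,s,1)$. For $i\ne k$, the polynomial $(b_i-b_k)^Tv(s)$ is nonzero and has degree at most $K-2$. Hence $v=v(s)$ is separating for some integer $s$ with $0\le s\le(K-2)\binom N2$. Such an $s$ can be recognized from $p$ alone, by checking with Euclid's algorithm that

$$q(w)=p(v,w)=\prod_{i=1}^N(w-w_i)$$

is coprime to $q'$.

**Reading off the parameters.** At $(v,w_i)$ the $i$-th factor of (2) vanishes, so the product rule leaves one term:

$$\boxed{\nabla p(v,w_i)=q'(w_i)\,\ell_i,\qquad q'(w_i)=\prod_{k\ne i}(w_i-w_k)\ne0.}\tag{5}$$

For each $j=1,\dots,K-2$, the $j$-th coordinates of (5) form a nonsingular diagonal system in $\ell_{1j},\dots,\ell_{Nj}$. The last two entries of $\ell_i$ are $\ell_{iK}=1$ and

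$$\ell_{i,K-1}=-w_i-\sum_{j=1}^{K-2}s^{K-1-j}\ell_{ij}.\tag{6}$$

Conversely, the factors of $p$ give the roots of $q$, as $w_i=-b_i^Tv$. This proves the second theorem.

**Theorem 2 (Model parameters)** *Under the hypotheses of Theorem 1, the parameters are determined up to order, and are obtained in two steps.*

1. *Compute $p$ from the one-dimensional null space of $L_N$.*
2. *Factor $p$. This is equivalent to finding the roots of one univariate polynomial $q$ of degree $N$ and solving $K-2$ linear systems in $N$ unknowns, which are diagonal and nonsingular.*

*In particular, the solution is in closed form for $N\le4$.*

Theorem 2 of [12] leaves general position implicit, but its first step requires it. Its derivation corresponds to $s=0$, which fails when two models share the entry $\ell_{i,K-1}$. The argument above covers that case, as does a preliminary change of variables (cf. [8, 10]).

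### 3.3 The number of samples needed from each mode

The proofs of the two theorems are complete. We now ask when generic samples are in general position.

Fix the mode sequence, and let $T_i$ be the number of samples from mode $i$. A property is *generic* if it holds outside the zero set of a nonzero polynomial on the vector space $H_{\lambda_1}\times\dots\times H_{\lambda_T}$. Generic properties hold almost everywhere, and the conjunction of finitely many is generic.

**Theorem 3 (Samples per mode)** *If*

$$\boxed{\sum_{i\in S}T_i\ \ge\ M_{|S|}-1\quad\text{for every nonempty }S\subseteq\{1,\dots,N\},}\tag{7}$$

*then generic data satisfy $\operatorname{rank}L_N=M_N-1$. They are therefore in general position, and Theorems 1 and 2 apply. If (7) fails, then $\operatorname{rank}L_N<M_N-1$ for all data with this mode sequence.*

*Proof.* If (7) fails for $S$, two independent forms of degree $|S|$ vanish at the samples of the modes in $S$. Multiplying them by $\prod_{i\notin S}\ell_i^Tz$ gives two independent elements of $\ker L_N$.

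Now assume (7). We show by induction on $N$ that $\ker L_N=\mathbb Rp$ generically. The case $N=0$, with no samples and $p=1$, is trivial. For $N\ge1$, each of the following properties is generic.

- (a) The rank of $L_N$ is the largest possible for this mode sequence. This is ensured by the nonvanishing of one minor.
- (b) No sample lies on two of the hyperplanes. This is generic because they are distinct.
- (c) For each $i$, the claim holds for the $N-1$ modes other than $i$ and their samples. This is the induction hypothesis, since these modes inherit (7).

Take data satisfying (a)–(c). If the rows of $L_N$ are independent, its rank is $T\ge M_N-1$, and (3) finishes the proof.

Otherwise some row $t$ is a combination of the others. Put $i=\lambda_t$ and let $f\in\ker L_N$. By (a) and Lemma 2, $f$ vanishes on $H_i$. Division of $f$ by $w+b_i^Tv$, as polynomials in $w$, leaves the remainder $f(v,-b_i^Tv)=0$. Thus $f=(\ell_i^Tz)\,g$ for a form $g$ of degree $N-1$. By (b), $g$ vanishes at the samples of the other modes. By (c), it is a scalar multiple of $\prod_{k\ne i}\ell_k^Tz$. Hence $f\in\mathbb Rp$. ∎

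Since $M_1=K$, the cases $|S|=1$ and $|S|=N$ of (7) are exactly the two counting hypotheses of [12].

**Remark 2 (Trajectories)** Theorem 3 lets the samples vary independently, whereas successive regressors of (1) share entries. Its negative half applies to trajectories unchanged. Here is a sufficient condition for trajectories, which we do not claim is sharp.

Write $v_{t+1}=F_{\lambda_t}v_t+Gu_t$, and fix the initial regressor and the mode sequence. Suppose every pair $(F_i,G)$ is controllable and every mode is held at some point for $K(M_N-1)$ consecutive samples. Then almost every input gives $\operatorname{rank}L_N=M_N-1$.

Indeed, Theorem 3 provides $M_N-1$ points of $\mathcal A$ with independent rows. Within a block of $K$ samples in mode $i$, the input can steer the last sample to any point of $H_i$. Some input therefore visits all the chosen points, so a minor of order $M_N-1$ is a nonzero polynomial in the input.

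## 4 Identification of MIMO systems

Theorems 1–3 use only that the $\ell_i$ are distinct and have last entry $1$. They hold unchanged for several inputs and one output, with all lagged inputs included in $v_t$.

With several outputs, they apply to each projection onto the inputs and one output, as proposed in [12], provided the projected data satisfy the hypotheses. Here $N$ is the number of distinct models for that output. We do not address the matching of models across outputs.

## 5 Examples

Both examples have $n=n_u=1$, so $K=3$.

**Example 1 (A shared pole)** Let $\ell_1=(1,a,1)$ and $\ell_2=(2,a,1)$. For $s=0$ we get $q=(w+a)^2$, and the linear system (21) of [12] is singular. For $s=1$ the roots are $w_1=-1-a$ and $w_2=-2-a$. At these roots $q'$ equals $1$ and $-1$, and $\partial p/\partial z_1$ equals $1$ and $-2$. Then (5) gives $\ell_{11}=1$ and $\ell_{21}=2$, and (6) gives $\ell_{12}=\ell_{22}=a$.

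**Example 2 (Unbalanced modes)** Let $N=3$, so that $M_2=6$ and $M_3=10$, and take $(T_1,T_2,T_3)=(2,2,5)$. There are $M_3-1$ samples in all and at least $K-1$ from each mode. However, $T_1+T_2<M_2-1$, so $\operatorname{rank}L_3\le8$ wherever the samples lie on their hyperplanes.

Thus Theorem 1 of [12] would be false if general position meant only that each sample is generic on its own hyperplane. Under that reading, (7) is the exact correction. It holds, for instance, for the counts $(2,3,4)$ and $(3,3,3)$.

## 6 Conclusions

For noise-free switched ARX data in general position, the rank condition follows from one row exchange and the bound on the number of roots of a univariate polynomial. The line on which the roots are counted also yields the parameters. The same exchange, with an induction on the number of modes, gives the exact sample counts for generic independent samples. We leave open the exact counts along a single trajectory.
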